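# Sharp Memory Bounds for Exact Time-Varying Optimization via Smooth ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time algorithm can follow the minimizer of a strongly convex cost with $p$ measured parameters by estimating their derivatives. Marchi, Bunton, Silvestre, and Tabuada do so with at least $pk(k+1)/2$ auxiliary states. Their guarantee implies exact tracking, from a suitable initial state, when the parameters are polynomials of degree $k$ in time. We ask how far this number can be reduced by any smooth ODE whose state includes the decision variable.

We prove a lower bound in terms of the complex polynomial curves contained in the level sets of the solution map. For generic costs, and for an explicit logistic cost with a single decision variable, the minimum is exactly $kp$. For polynomial solution maps with degrees $d_1,\dots,d_n$ and nondegenerate leading forms, it is exactly $k\min\{p,\sum_i d_i\}$. In contrast, when $k=1$, the decision is scalar, and the cost is affine in the parameters, we construct an exact algorithm with one auxiliary state for every $p$.

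## I. Introduction

Many optimization problems have few decision variables and depend on a large amount of changing data. Prediction-correction flows track the minimizer of such a problem exactly if they are given the time derivative of the data [6]. Marchi et al. [15] remove this requirement by running a recursive dirty-derivative estimator on every parameter. Their algorithm therefore grows with the data, even when the decision is a single number, and it is natural to ask whether this is necessary.

Two lines of work address questions of this kind. The first is output regulation, where an exact tracker must contain a model of the signal it follows. This principle is established for time-varying optimization in [2], and the order of error-feedback regulators is studied in [16], [17]. Such a regulator runs autonomously once the error vanishes, so its state must determine the whole future trajectory. That reasoning does not apply to an algorithm that keeps receiving the parameters.

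The second is the theory of functional observers, which estimate one function of a state. A scalar linear functional of an observable linear system needs at most $\nu-1$ states, where $\nu$ is the observability index [14]; see [7] for recent work on the linear minimum. For polynomial signals of degree $k$ this gives $k$ states, regardless of $p$. Kravaris [12] obtains the same order for nonlinear functionals with observers in input-output form, which involve derivatives of the measurement. In state-space form, Kravaris and Venkateswaran [13] characterize when a low order is possible for classes of observers with linear error dynamics, and note that it may be impossible in general. We are not aware of an earlier lower bound that grows with $p$ and covers arbitrary smooth dynamics.

This paper makes three contributions: 1) We bound from below the memory of every smooth exact algorithm, with no assumption on its stability or structure. 2) We match the bound for generic costs and for polynomial solution maps with nondegenerate leading forms. We also give a one-state algorithm for ramps when the decision is scalar and the cost is affine in the parameters. 3) For generic costs and continuous initializations, we show that too little memory forces an error of at least an inverse power of the gain. We find the exact power for stable high-gain algorithms tracking ramps on a logistic cost with sufficiently many parameters.

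## II. Problem Statement

Let $\Theta\subseteq\mathbb R^p$ be nonempty and open, and let $f:\mathbb R^n\times\Theta\to\mathbb R$ be a cost. Throughout, smooth means $C^\infty$.

**Assumption 1.** The cost $f$ is smooth and $\nabla_{xx}f\succeq\mu I$ for some $\mu>0$.

The solution map $\phi(\theta)=\operatorname{argmin}_x f(x,\theta)$ is then smooth. An *algorithm with memory $m$* is an ODE
$$\dot\xi=G(\xi,\theta(t)),\qquad \xi=(x,z)\in\mathbb R^n\times\mathbb R^m, \tag{1}$$
with $G$ smooth. As in [15], the decision $x$ is a state, and $\theta$ is measured while its derivatives are not. The map $G$ may depend on $f$ in any way, and may even evaluate $\phi$.

For $k\ge1$, $\theta_0\in\Theta$, and $b=(b_1,\dots,b_k)\in\mathbb R^{kp}$, let
$$\theta_b(t)=\theta_0+b_1t+\dots+b_kt^k.$$
A state $\xi_0$ *tracks* $\theta_b$ if the solution from $\xi_0$ with this input satisfies $x(t)=\phi(\theta_b(t))$ for all small $t\ge0$. The algorithm is *$k$-exact* if, for all $\theta_0$ and $b$, some state tracks $\theta_b$. We seek the least memory $M_k(f)$ of a $k$-exact algorithm.

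Theorem 2 of [15] bounds the tracking error by a transient, which vanishes for a suitable initial state, plus a class $\mathcal K$ function of $\sigma^{-k}\|\theta^{(k+1)}\|_\infty$. Here $\sigma$ is the estimator gain. Any algorithm (1) with such a guarantee is $k$-exact. The first-derivative estimate in [15] has transfer function
$$s\Big[1-\prod_{j=1}^k\Big(1-\frac{\sigma^j}{(s+\sigma)^j}\Big)\Big].$$
Its pole has order $k(k+1)/2$, so that design has memory at least $pk(k+1)/2$.

## III. Exact Tracking

We compare the Taylor expansions of the minimizer and of the algorithm. Give each entry of $b_i$ the *weight* $i$. Weights add in products, the weight of a polynomial is the largest weight of its monomials, and homogeneity refers to these weights.

Fix $\theta_0$, and let $Q_j(b)$ be the coefficient of $t^j$ in the Taylor series of $\phi(\theta_b(t))$. Its entries are homogeneous polynomials of weight $j$. Define
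$$\mathcal C_k(\theta_0)=\{b\in\mathbb C^{kp}: Q_j(b)=0\text{ for all }j\ge1\}.$$
This algebraic set consists of the complex polynomial curves through $\theta_0$ along which $\phi$ is formally constant.

The coefficients of the algorithm have smaller weight, because the input passes through an integrator. Structure of this kind is familiar from realization theory [4].

**Lemma 1.** *For $j\ge1$, the $j$-th Taylor coefficient $\xi_j$ of the solution of (1) with input $\theta_b$ is a polynomial in $b$ of weight at most $j-1$. Its coefficients are universal polynomials in the derivatives of $G$ of order at most $j-1$ at $(\xi_0,\theta_0)$.*

*Proof.* We have $\xi_1=G(\xi_0,\theta_0)$. For $j\ge1$, the vector $(j+1)\xi_{j+1}$ is the coefficient of $t^j$ in $G(\xi(t),\theta_b(t))$. This is a sum of derivatives of $G$ of order at most $j$, multiplied by entries of $\xi_i$ and $b_i$ whose indices $i\ge1$ add up to $j$. By induction, each factor has weight at most its index. ∎

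Write $P_j(\xi_0,b)$ for the $x$-part of $\xi_j$. If $\xi_0$ tracks $\theta_b$, then $\xi_0=(\phi(\theta_0),z_0)$ for some $z_0$, and
$$Q_j(b)=P_j(\xi_0,b)\qquad\text{for all }j\ge1. \tag{2}$$
The designer chooses the right-hand sides of these equations but cannot change their leading terms. This limits how many signals one state can track.

**Theorem 1.** *Fix $\theta_0\in\Theta$ and let $c=\dim_{\mathbb C}\mathcal C_k(\theta_0)$. If an algorithm has memory $m<kp-c$, then the set of $b\in\mathbb R^{kp}$ for which some state tracks $\theta_b$ has Lebesgue measure zero. In particular,*
$$M_k(f)\ge kp-\dim_{\mathbb C}\mathcal C_k(\theta_0).$$
*If $c=0$, each state of any algorithm tracks only finitely many of the signals $\theta_b$.*

*Proof.* By Hilbert's basis theorem, finitely many $Q_1,\dots,Q_J$ define $\mathcal C_k(\theta_0)$. By graded Noether normalization [5], there are real homogeneous polynomials $h_1,\dots,h_c$ of positive weight whose only common zero in $\mathcal C_k(\theta_0)$ is the origin.

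Apply Lemma 3 in the appendix to the $h_i$ and the entries of $Q_1,\dots,Q_J$. For each coordinate $\beta$ of $b$, it gives a polynomial $\chi_\beta(a,s)$, monic in $s$. The vector $a$ lists the coefficients of arbitrary right-hand sides of lower weight.

Suppose $(\phi(\theta_0),z_0)$ tracks $\theta_b$, and put $y_i=h_i(b)$. Then $b$ solves (2) and the equations $h_i=y_i$. All right-hand sides have lower weight, and their coefficients form a smooth function $a(\omega)$ of $\omega=(z_0,y)\in\mathbb R^{m+c}$. Hence
$$\chi_\beta(a(\omega),\beta)=0\qquad\text{for every coordinate }\beta. \tag{3}$$
If $c=0$, then $\omega=z_0$, and (3) proves the last claim.

A root of multiplicity $\ell$ is a simple root of the $(\ell-1)$-th derivative. Thus $(\omega,b)$ lies in one of finitely many sets of the form
$$\big\{\partial_s^{\ell_\beta-1}\chi_\beta(a(\omega),\beta)=0,\ \ \partial_s^{\ell_\beta}\chi_\beta(a(\omega),\beta)\ne0\ \text{ for all }\beta\big\}.$$
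On such a set, the $kp$ equations have a diagonal, invertible Jacobian with respect to $b$. The set is therefore a smooth manifold of dimension $m+c$, and its projection to $\mathbb R^{kp}$ has measure zero when $m+c<kp$. ∎

**Remark 1.** The theorem also holds for solutions of a linear model $\theta^{(k+1)}=A_0\theta+\dots+A_k\theta^{(k)}$, indexed by their Taylor coefficients $\theta_0,b_1,\dots,b_k$. Each later coefficient is affine in $b$, so its weight is smaller than its index. Lemma 1 is unchanged, and (2) only acquires further terms of lower weight.

## IV. Derivative Estimation

We now turn to constructions. For a signal $w$ and a gain $\sigma>0$, consider a cascade of $r$ first-order dirty derivatives:
$$v_0=w,\qquad v_i=v_{i-1}-z_i,\qquad \dot z_i=\sigma v_i,\qquad \mathcal D_rw=\sigma\sum_{i=1}^r v_i.$$
This is a realization of the classical reduced-order observer [14], with $r$ states per component of $w$. It can be applied to the parameters or to functions of them.

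**Lemma 2.** *Every cost satisfies $M_k(f)\le kp$. If the components of $\phi$ are polynomials of degrees $d_1,\dots,d_n\ge1$, then also $M_k(f)\le k\sum_i d_i$.*

*Proof.* Since $w=v_r+\sum_i z_i$, the error $\varepsilon=\dot w-\mathcal D_rw$ equals $\dot v_r$. From $\dot v_i+\sigma v_i=\dot v_{i-1}$ we obtain
$$\Big(\frac{d}{dt}+\sigma\Big)^r\varepsilon=w^{(r+1)}. \tag{4}$$
Let $w$ be a polynomial of degree at most $r$. The cascade is Hurwitz, so it has a polynomial solution. For that solution, (4) forces $\varepsilon\equiv0$.

For the first claim, use the corrected Newton flow
$$\dot x=-(\nabla_{xx}f)^{-1}\big(\nabla_xf+\nabla_{x\theta}f\;\mathcal D_k\theta\big). \tag{5}$$
The gradient $g=\nabla_xf$ obeys $\dot g=-g+\nabla_{x\theta}f\,\varepsilon$, so it stays at zero when $\varepsilon\equiv0$ and $g(0)=0$.

For the second claim, use
$$\dot x_i=-x_i+\phi_i(\theta)+\mathcal D_{kd_i}[\phi_i(\theta)],$$
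and note that $\phi_i(\theta_b(t))$ has degree at most $kd_i$. ∎

**Remark 2.** The smaller memory preserves the rate of [15]. If $\|\nabla_{x\theta}f\|\le L$, then (4) and the equation for $g$ show that every solution of (5) satisfies
$$\limsup_{t\to\infty}\|x-\phi(\theta)\|\le \frac{L}{\mu\sigma^{k}}\|\theta^{(k+1)}\|_\infty.$$

Both constructions differentiate signals that are polynomial in time. The next one uses a nonlinear cancellation instead.

**Theorem 2.** *Let $n=1$ and $f(x,\theta)=f_0(x)+\sum_{i=1}^p\theta_if_i(x)$. Write $g=f_x$, $H=f_{xx}$, and $T=f_{xxx}$. The algorithm*
$$\dot x=u:=\frac{z}{H^2}-\frac{2\sigma g}{H},\qquad \dot z=THu^2-\sigma^2Hg$$
*is $1$-exact, so $M_1(f)\le1$ for every $p$. For a ramp input, the tracking error decays exponentially along every solution on $[0,\infty)$ with $\sup|\dot H/H|<\sigma/2$.*

*Proof.* For a ramp, $R(x)=\sum_i\dot\theta_if_i'(x)$ depends on $x$ alone, and
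$$\dot g=Hu+R,\qquad \dot H=Tu+R'.$$
The first identity gives $\dot g+2\sigma g=z/H+R$. Differentiating and using the second, we get
$$\ddot g+2\sigma\dot g=Tu^2-\sigma^2g-\frac{z\dot H}{H^2}+(\dot H-Tu)u.$$
Since $u-z/H^2=-2\sigma g/H$, this reduces to
$$\ddot g+2\sigma\dot g+\sigma^2g=-2\sigma\frac{\dot H}{H}\,g.$$
Starting from $x=\phi(\theta_0)$ and $z=-HR$ gives $g(0)=\dot g(0)=0$, and hence $g\equiv0$.

For convergence, let $\lambda=\sup|\dot H/H|$ and choose $\delta\in(0,\sigma)$ with $2\sigma\lambda<(\sigma-\delta)^2$. The operator on the left has impulse response $te^{-\sigma t}$. Therefore $W(t)=\sup_{s\le t}e^{\delta s}|g(s)|$ satisfies
$$W\le C+2\sigma\lambda(\sigma-\delta)^{-2}W$$
for a constant $C$, so $W$ is bounded. Finally, $|x-\phi(\theta)|\le|g|/\mu$. ∎

## V. Memory of Time-Varying Optimization

We now combine the two previous sections. Our explicit example is the regularized multinomial logistic cost
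$$f_{\log}(x,\theta)=\frac{x^2}{2}+\log\Big(1+\sum_{i=1}^pe^{\theta_i-x}\Big),\qquad x\in\mathbb R,\ \theta\in\mathbb R^p.$$
Its second derivative in $x$ lies in $[1,5/4]$, and $\|\nabla_{x\theta}f_{\log}\|\le1/4$. Its minimizer is determined by
$$\psi(x)=S(\theta),\qquad \psi(x)=\frac{xe^x}{1-x},\qquad S(\theta)=\sum_ie^{\theta_i},$$
where $\psi:(0,1)\to(0,\infty)$ is a diffeomorphism.

**Theorem 3.** *Let $k,p\ge1$.*

*(a) The logistic cost satisfies $\mathcal C_k(\theta_0)=\{0\}$ for all $\theta_0$, and $M_k(f_{\log})=kp$.*

*(b) There is a nonzero polynomial $\Delta$ in finitely many partial derivatives of a scalar function, depending only on $k$ and $p$, with the following property. If $\Delta\ne0$ for some component of $\phi$ at some $\theta_0$, then $\mathcal C_k(\theta_0)=\{0\}$ and $M_k(f)=kp$. We call such costs generic.*

*(c) Let the components of $\phi$ be polynomials of degrees $d_1,\dots,d_n\ge1$. Suppose their leading forms have linearly independent gradients at every nonzero common complex zero. Then*
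$$M_k(f)=k\min\{p,\ d_1+\dots+d_n\}.$$

*Proof.* The upper bounds follow from Lemma 2. By Theorem 1, it remains to bound the dimension of $\mathcal C_k(\theta_0)$.

(a) Let $b\in\mathcal C_k(\theta_0)$ and $\gamma=\theta_b-\theta_0$. The entire function $S(\theta_b(t))$ has a constant Taylor series, so
$$\sum_ie^{\theta_{0,i}}e^{\gamma_i(t)}\equiv\sum_ie^{\theta_{0,i}}.$$
Exponentials of distinct polynomials vanishing at $0$ are linearly independent: among finitely many of them, one dominates the others along a suitable ray in $\mathbb C$. After equal exponents are grouped, any nonzero $\gamma_i$ would appear with a positive coefficient. Hence $b=0$.

(b) Apply (a) at one point, together with Hilbert's basis theorem and the Nullstellensatz. We obtain an integer $J$ and a multiple $w>J$ of $k!$ such that, for the logistic cost, the linear map
$$(u_1,\dots,u_J)\mapsto\sum_{j\le J}u_jQ_j,\qquad u_j\text{ homogeneous of weight }w-j,$$
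is onto the homogeneous polynomials of weight $w$. Let $\Delta$ be a maximal minor that is nonzero for this cost, regarded as a polynomial in the derivatives that define the $Q_j$.

For any scalar function with $\Delta\ne0$, the corresponding map is again onto. Its range contains a power of every coordinate of $b$, so $\mathcal C_k(\theta_0)=\{0\}$.

(c) Put $d=\sum_id_i$. Lemma 4 in the appendix gives $\dim\mathcal C_k(\theta_0)\le k\max\{p-d,0\}$ outside a proper algebraic subset of $\mathbb C^p$. No such subset contains $\Theta$. ∎

For generic costs, the memory bound $pk(k+1)/2$ can thus be improved by the factor $(k+1)/2$ and no more. By the last claim of Theorem 1, the state of an exact tracker at $\theta_0$ determines all $kp$ derivatives up to finitely many choices. In this sense it must estimate every one of them.

**Remark 3.** Complex curves are essential. The real level sets of $\phi(\theta)=\sum_i\theta_i^2$ contain no nonconstant polynomial curve, yet part (c) gives $M_k=2k$ for every $p\ge2$.

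**Remark 4.** Consider the linear system $\theta^{(k+1)}=0$ with output $\theta$, and the scalar functional $\sum_ie^{\theta_i}\dot\theta_i$. Integrating the output of a smooth functional observer, in the sense of [13], gives a $k$-exact algorithm for $\frac12(x-S(\theta))^2$. By the proof of (a), the observer needs $kp$ states, which is the dimension of the whole unmeasured state. Luenberger's bound of $k$ states therefore fails as badly as possible for nonlinear functionals.

**Remark 5.** For periodic inputs, the bound also applies to asymptotic tracking. Suppose that, for each solution of $\ddot\theta=-\theta$, an algorithm for $f_{\log}$ has a bounded solution whose error tends to zero. Any limit point of $\xi(2\pi j)$, $j\in\mathbb N$, then tracks that input exactly. By Remark 1, $m\ge p$.

## VI. Approximate Tracking

An algorithm with less memory may try to compensate with a large gain. We first show that its error can decrease only polynomially in the gain.

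**Theorem 4.** *Suppose $\mathcal C_k(\theta_0)=\{0\}$. Let $B=[-\rho,\rho]^{kp}$, with $\rho>0$ such that $\theta_b([0,1])\subset\Theta$ for all $b\in B$. There are positive constants $J,R,c$, depending only on $f,k,\theta_0,\rho$, with the following property.*

*Take any algorithm with $m<kp$ and any continuous initialization $b\mapsto\xi_0(b)$. Suppose its solutions stay in a convex set $K$ on $[0,1]$. Suppose also that the partial derivatives of $G$ of orders $0,\dots,J$ are bounded by $\sigma\ge1$ at all points $(\xi,\theta_b(t))$ with $\xi\in K$, $b\in B$, $t\in[0,1]$. Then*
$$\eta:=\max_{b\in B,\ t\in[0,1]}\|x(t)-\phi(\theta_b(t))\|\ge c\,\sigma^{-R}.$$

The initialization may, for example, be the result of running the algorithm from a fixed state at an earlier time.

*Proof.* Choose $J$ so that $Q_1,\dots,Q_J$ have only the trivial common zero. Write $X\lesssim Y$ for $X\le C\sigma^CY$, where $C$ depends only on $f,k,\theta_0,\rho$. Theorem 1 gives $\eta>0$, and we may assume $\eta\le1$. Put $\tau=\eta^{1/(J+1)}$.

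The $(J+1)$-th time derivative of the error is $\lesssim1$. Its Taylor polynomial of degree $J$ is therefore $\lesssim\tau^{J+1}$ on $[0,\tau]$. Rescaling to $[0,1]$ bounds the coefficients:
$$\|Q_j(b)-P_j(\xi_0(b),b)\|\lesssim\tau^{J+1-j}\le\tau,\qquad 1\le j\le J.$$
Let $a(\xi_0)$ list the coefficients of these $P_j$. By Lemma 1, its size and its Lipschitz constant on $K$ are $\lesssim1$. Identity (7) in the appendix then gives, for every coordinate $\beta$ of every $b\in B$,
$$|\chi_\beta(a(\xi_0(b)),\beta)|\lesssim\tau. \tag{6}$$

Cover $\mathbb R^m$ by open sets of diameter at most $\tau$, with each point in at most $m+1\le kp$ of them. The connected components of their preimages under $b\mapsto z_0(b)$ form an open cover of $B$. Pass to a finite subcover. Lebesgue's covering theorem [9] states that if each point of a $q$-dimensional cube lies in at most $q$ members of a finite open cover, then some member meets two opposite faces. We obtain a connected set $U\subseteq B$ on which some coordinate $\beta$ takes every value in $[-\rho,\rho]$.

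On $U$, the vector $z_0$ varies by at most $\tau$, and $x(0)$ varies by at most $2\eta\le2\tau$. Fix $b'\in U$. By (6), the monic polynomial $\chi_\beta(a(\xi_0(b')),\cdot)$ is $\lesssim\tau$ throughout $[-\rho,\rho]$. The supremum norm of a monic polynomial of fixed degree on this interval has a positive lower bound. Hence $1\lesssim\tau$, which is the claim. ∎

The exponent can be found exactly when there are many parameters. Let $n=1$, and consider a *high-gain algorithm* $\dot\xi=\sigma G(\xi,\theta)$, where $G(\xi_0,\theta_0)=0$ and $\partial_\xi G(\xi_0,\theta_0)$ is Hurwitz. In the time scale $\sigma t$, a ramp of slope $b$ gives
$$\xi'=G(\xi,\theta),\qquad\theta'=v,\qquad v'=0,\qquad\text{with }v=b/\sigma.$$
Near $(\xi_0,\theta_0,0)$, this system has an attractive center manifold $\xi=Z(\theta,v)$ of any prescribed finite smoothness [3]. We take it to be $C^{2m+4}$.

The steady-state error $E(\theta,v)$ is the $x$-part of $Z$ minus $\phi(\theta)$. The algorithm has *order $\ell$* if $E(\theta,v)=O(\|v\|^\ell)$ for all $\theta$ near $\theta_0$. Its error on ramps is then $O(\sigma^{-\ell})$.

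**Theorem 5.** *For every cost with $n=1$ and every $m\ge0$, some high-gain algorithm with memory $m$ has order $m+1$. For $f_{\log}$ with $p>2m(m+1)$, none has order $m+2$.*

*Proof.* Put $N=m+1$. On the center manifold, differentiation in time is the operator $\mathsf D=v\cdot\partial_\theta$. It raises the order of vanishing along $v=0$ by at least one.

For the construction, drive a standard high-gain observer [10] with the Newton step $\nu=-f_x/f_{xx}$. Its states are $\zeta_1=x,\zeta_2,\dots,\zeta_N$, and
$$\zeta_i'=\zeta_{i+1}+\binom Ni\nu,\qquad \zeta_{N+1}=0.$$
The linearization has characteristic polynomial $(s+1)^N$. Eliminating $\zeta_2,\dots,\zeta_N$ gives
$$\nu=\mathsf D^Nx-\sum_{i=1}^{N-1}\binom Ni\mathsf D^{N-i}\nu.$$
Induction on the order of vanishing yields $\nu=O(\|v\|^N)$. Strong convexity then gives $E=O(\|v\|^N)$.

For the lower bound, suppose an algorithm has order $N+1$. Replacing $x$ locally by $\psi(x)$, we may assume $\phi=S$, so that
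$$Q_j(v)=\frac1{j!}\sum_ie^{\theta_{0,i}}v_i^j.$$
Set $P_0(\xi,v)=x$. Since $\mathsf D^jE=O(\|v\|^{N+1})$, we have
$$Q_j(v)=P_j(Z(\theta_0,v),v)+O(\|v\|^{N+1}),\qquad 0\le j\le N.$$

The $N+1$ vectors $\nabla_\xi P_j(\xi_0,0)\in\mathbb R^N$ are linearly dependent, and the first is nonzero. Thus, for some $1\le j\le N$, a combination $P=P_j+\sum_{i<j}c_iP_i$ satisfies $\nabla_\xi P(\xi_0,0)=0$. We can write
$$P(\xi,v)=P(\xi_0,v)+\sum_{l=1}^N(\xi-\xi_0)_l\,Y_l(\xi,v),$$
where the $Y_l$ are smooth and $Y_l(\xi_0,0)=0$. By Lemma 1, $P(\xi_0,\cdot)$ has degree less than $j$.

Substitute $\xi=Z(\theta_0,v)$ and compare terms of degree $j$. This expresses $Q_j$ as a sum of $N(j-1)$ products of two forms of positive degree. For $j=1$ it says $Q_1=0$, which is false.

For $j\ge2$ we use the relation between sums of products and singularities, as in [1]. The factors number at most $2m(m+1)<p$, so they have a common nonzero complex zero. The gradient of $Q_j$ vanishes there. However, the formula for $Q_j$ shows that its gradient vanishes only at the origin. ∎

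## VII. Conclusions

For generic strongly convex costs, a smooth ODE with the guarantee of [15] needs $kp$ auxiliary states, even with a single decision variable, and $kp$ states suffice for exact tracking. We also found the exact memory for polynomial solution maps with nondegenerate leading forms, and bounded the accuracy available below the threshold.

Two questions remain open. For costs affine in $\theta$, Theorem 1 gives at most $kn$, while Theorem 2 covers only $k=n=1$. In particular, we do not know the memory needed for a quadratic cost whose whole Hessian drifts. We also do not know the best order on ramps for the logistic cost when $m<p\le2m(m+1)$.

## Appendix

The first lemma is a standard finiteness argument from commutative algebra [5], stated with parameters.

**Lemma 3.** *Let $q_1,\dots,q_r\in\mathbb R[b]$ be homogeneous of positive weights $w_1,\dots,w_r$, with no common complex zero other than $0$. Some $q_i$ may be zero. Let $\pi_i(a,b)$ be the general polynomial in $b$ of weight less than $w_i$, with indeterminate coefficients $a$. For each coordinate $\beta$ of $b$, there are real polynomials $U_i$ and $\chi_\beta(a,s)$, the latter monic in $s$, such that*
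$$\chi_\beta(a,\beta)=\sum_iU_i(a,b)\big(q_i(b)-\pi_i(a,b)\big). \tag{7}$$

*Proof.* By the Nullstellensatz, there is $w$ such that every monomial of weight at least $w$ can be written as $\sum_iu_iq_i$. Taking real parts and homogeneous components, we may assume each $u_i$ is real and homogeneous of the complementary weight.

Let $I$ be the ideal generated by the $q_i-\pi_i$. Modulo $I$, the monomial equals $\sum_iu_i\pi_i$, which has smaller weight in $b$. By induction, the finitely many monomials of weight less than $w$ generate $\mathbb R[a,b]/I$ as an $\mathbb R[a]$-module. The Cayley–Hamilton theorem, applied to multiplication by $\beta$, gives a monic $\chi_\beta$ with $\chi_\beta(a,\beta)\in I$. ∎

The second lemma adapts the dimension count for free rational curves [11]. We use the following form of Forney's theorem on dual minimal bases [8]. Suppose an $n\times p$ polynomial matrix $A(t)$ has rank $n$ at every $t\in\mathbb C$, and the leading coefficients of its rows are linearly independent. Then its polynomial kernel has a $\mathbb C[t]$-basis $\eta_1,\dots,\eta_{p-n}$, of degrees $\nu_l$, such that:

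- the vectors $\eta_l(t)$ are linearly independent at every $t$;
- $\deg\sum_lu_l\eta_l=\max_l(\deg u_l+\nu_l)$ for all polynomials $u_l$;
- $\sum_l\nu_l$ equals the sum of the row degrees of $A$.

**Lemma 4.** *Under the hypotheses of Theorem 3(c), with $d=\sum_id_i$, we have $\dim\mathcal C_k(\theta_0)\le k\max\{p-d,0\}$ for all $\theta_0$ outside a proper algebraic subset of $\mathbb C^p$.*

*Proof.* Consider the algebraic set of polynomial curves $\gamma:\mathbb C\to\mathbb C^p$ of degree at most $k$ with $\phi\circ\gamma$ constant. The sets $\mathcal C_k(\theta_0)$ are the fibers of $\gamma\mapsto\gamma(0)$. A general fiber meets only the irreducible components $Y$ with dense image, and meets each in dimension $\dim Y-p$. Fix such a component, and let $e\le k$ be the largest degree of its curves. If $e=0$, then $\dim Y=p$. Assume from now on that $e\ge1$.

Choose a general smooth point $\gamma\in Y$. It has degree $e$. By generic smoothness, evaluation at $0$ maps the tangent space $T_\gamma Y$ onto $\mathbb C^p$. Every $\eta\in T_\gamma Y$ is a polynomial vector of degree at most $e$ for which $A(t)\eta(t)$ is constant, where $A(t)=D\phi(\gamma(t))$.

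Because $\phi\circ\gamma$ is constant, the leading coefficient of $\gamma$ is a common zero of the leading forms of $\phi$. By hypothesis, the rows of $A$ therefore have degrees $e(d_i-1)$ and independent leading coefficients. In particular, $D\phi$ has rank $n$ at a general point, so we may also assume $\operatorname{rank}A(0)=n$. The constants $A(t)\eta(t)=A(0)\eta(0)$ then fill $\mathbb C^n$. Hence $A(t)$ has rank $n$ for every $t$, and Forney's theorem applies with $\sum_l\nu_l=e(d-n)$.

Every vector in $\ker A(0)$ equals $\eta(0)$ for some $\eta\in T_\gamma Y$. Such an $\eta$ satisfies $A\eta\equiv0$, and involves only basis vectors with $\nu_l\le e$. Since $\ker A(0)$ has dimension $p-n$, all the $\nu_l$ are at most $e$.

Finally, if $\eta\in T_\gamma Y$ and $\eta(0)=0$, then $\eta=\sum_lu_l\eta_l$ with $u_l(0)=0$ and $\deg u_l\le e-\nu_l$. Thus
$$\dim Y-p\le\sum_{l=1}^{p-n}(e-\nu_l)=e(p-d)\le k\max\{p-d,0\}.\qquad∎$$
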